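# Extrapolating Modified Logistic Regression to SVM: Exponentially Many Bits Are Needed in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Modified Logistic Regression (MLR) approximates the linear Support Vector Machine (SVM) by smoothing the hinge loss with a parameter $\gamma$. Suppose that MLR has been solved for $\gamma$ up to $\Gamma$, with regularization coefficient $\lambda$ and examples of norm at most $R$. The last weight vector is within $\sqrt{\omega/(2\lambda\Gamma)}$ of the SVM weight vector, where the constant $\omega=0.278\ldots$ is optimal. We ask whether a rule that sees only the primal and dual MLR solutions can reduce this worst-case error by a fixed factor. Let $\kappa=R^2\Gamma/\lambda$, with $\Gamma$ and $R^2/\lambda$ sufficiently large. Given all solutions with $\Gamma/K\le\gamma\le\Gamma$, for fixed $K\ge2$, we prove that $\exp(\Theta(\sqrt\kappa))$ correct bits are necessary and sufficient. Given all solutions with $0<\gamma\le\Gamma$, at least $\exp(\Omega(\kappa^{1/5}))$ bits are necessary. The lower bounds use datasets, depending on $\Gamma$, in which SVM relies on a feature whose MLR weight is doubly exponentially small.

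## 1. Introduction

Smoothing the hinge loss is a standard way to train an SVM by unconstrained optimization. Zhang, Jin, Yang and Hauptmann (2003) used a modified logistic loss for this purpose and proved that its weight vector $\hat w_\gamma$ converges to the SVM weight vector $\bar w$. Their proof gives $\|\hat w_\gamma-\bar w\|^2\le\ln2/(\lambda\gamma)$. Because large $\gamma$ makes the problem ill-conditioned, their algorithm raises $\gamma$ gradually, stops at a finite value $\Gamma$, and returns the last vector.

The obvious improvement is to use the earlier vectors too. The path $\gamma\mapsto\hat w_\gamma$ is analytic, so any piece of it determines $\bar w$. Moreover, Bach (2020) showed for fixed nondegenerate problems that Richardson extrapolation of $N$ smoothed solutions reduces the smoothing error to $O(\Gamma^{-N})$.

We show that in the worst case extrapolation cannot gain even one percent unless it uses exponentially many bits. Let $\kappa=R^2\Gamma/\lambda$, which is the usual condition number bound for the last problem up to a constant, and let $\Gamma$ and $R^2/\lambda$ be large. We give an explicit dataset of size polynomial in $\kappa$ with one *hidden feature*. SVM gives this feature almost the largest weight that the sharp error bound allows. For every $\gamma\le\Gamma$, MLR gives it a weight smaller by a factor $2^{-\exp(\Omega(\kappa^{1/5}))}$. For windows $\Gamma/K\le\gamma\le\Gamma$ with $K$ fixed, a second construction raises the exponent from $1/5$ to $1/2$, and we prove that $1/2$ is optimal.

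Section 2 gives definitions and related work, and Section 3 states the results. Section 4 explains how we build datasets. Sections 5 and 6 contain the two constructions, Section 7 proves the upper bound, and Section 8 concludes.

## 2. Background and Related Work

### 2.1. MLR and SVM

A dataset consists of finitely many examples $(x_i,y_i)$ with $\|x_i\|\le R$, $y_i=\pm1$, and both labels present. For $0<\gamma\le\infty$ let

$$O_\gamma(b,w)=\frac1n\sum_{i=1}^n g_\gamma\big(1-y_i(b+w^Tx_i)\big)+\lambda\|w\|^2,$$

where $g_\gamma(t)=\gamma^{-1}\ln(1+e^{\gamma t})$ and $g_\infty(t)=\max\{0,t\}$. For finite $\gamma$ this is MLR, with unique minimizer $(\hat b_\gamma,\hat w_\gamma)$. For $\gamma=\infty$ it is SVM, with unique weight vector $\bar w$.

Write $\sigma(t)=1/(1+e^{-t})$. The dual variables of MLR and their mean variance are

$$\alpha_i(\gamma)=\sigma\big(\gamma(1-y_i(\hat b_\gamma+\hat w_\gamma^Tx_i))\big),\qquad V_\gamma=\frac1n\sum_i\alpha_i(\gamma)(1-\alpha_i(\gamma)).$$

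Finally, put

$$\omega=\max_t\,t\sigma(-t)=0.278\ldots,\qquad r_\gamma=\sqrt{\omega/(2\lambda\gamma)}.$$

### 2.2. Extrapolation Rules

Let $I\subseteq(0,\Gamma]$. A *$B$-bit rule on $I$* knows $\lambda$, $R$ and $\Gamma$. For every $\gamma\in I$ it receives $\hat w_\gamma$ to within $2^{-B}r_\Gamma$, and it receives $\hat b_\gamma$ and each $\alpha_i(\gamma)$ to within $2^{-B}$. It has no other access to the data, and it outputs an arbitrary function of its input.

The error of a rule is the supremum of the distance from its output to $\bar w$, over all datasets and all admissible inputs. For $0<\theta<1$, let $B_\theta(I)$ be the least integer $B$ for which some rule has error at most $\theta r_\Gamma$.

### 2.3. Related Work

Lee and Mangasarian (2001) proved a convergence bound for a smoothed squared hinge loss, and Nesterov (2005) developed smoothing in general. Extrapolation of penalty trajectories goes back to Fiacco and McCormick (1968). Cominetti and San Martín (1994) expanded the exponential penalty trajectory of a linear program. Their expansion and that of Bach (2020), which is the work closest to ours, are asymptotic statements about one fixed problem. Our datasets depend on $\Gamma$, so there is no conflict.

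Samakhoana and Grimmer (2025) gave lower bounds for approximating the maximum function by smooth functions. Such bounds do not restrict combinations of minimizers. Gärtner et al. (2012) constructed SVM regularization paths with exponentially many pieces. We know of no earlier precision lower bound for extrapolating a smoothing path.

Demanet and Townsend (2019) and Trefethen (2020) quantified analytic continuation from inexact data. In particular, Trefethen showed that the number of correct digits can decay exponentially along a strip. His lower bound is for the class of all bounded analytic functions. We show that this behavior occurs among MLR solution paths with five features.

Our proofs borrow several ideas. The constant $\omega$ is familiar from the inequality $|t|-t\tanh t\le\omega$ (Polycarpou & Ioannou, 1996). Comparing indistinguishable instances is the basic argument of optimal recovery (Micchelli & Rivlin, 1977). Repeated squaring is standard in examples for error bounds (Sturm, 2000). The iteration on slowly shrinking complex domains in Section 6 follows an idea of Neishtadt (1984).

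## 3. Limits of Extrapolation

### 3.1. The Last Solution

**Proposition 1** *For every dataset and every finite $\gamma>0$,*

$$2\lambda\gamma\|\hat w_\gamma-\bar w\|^2\le\min\{\omega,\sqrt{V_\gamma}\}.$$

*In particular, $\|\hat w_\gamma-\bar w\|\le r_\gamma$.*

The proof, a short duality argument, is in the Appendix.

### 3.2. Main Results

Fix $0<\theta<1$ and $K\ge2$. Throughout, $c$ and $C$ denote positive constants that depend only on $\theta$ and $K$ and may change from line to line. **From now on we assume $\Gamma\ge C$ and $R^2/\lambda\ge C$.** We write $w^{\rm last}$ for the last coordinate of $w$.

**Theorem 2** *There is a dataset with $O(\kappa^{1/5})$ features and $O(\kappa^{3/5})$ examples such that $\bar w^{\rm last}>\theta r_\Gamma$ and*

$$|\hat w_\gamma^{\rm last}|\le2^{-\exp(c\kappa^{1/5})}\,r_\Gamma\qquad(0<\gamma\le\Gamma).$$

**Theorem 3** *There is a dataset with five features such that $\bar w^{\rm last}>\theta r_\Gamma$ and*

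$$|\hat w_\gamma^{\rm last}|\le2^{-\exp(c\sqrt\kappa)}\,r_\Gamma\qquad(\Gamma/K\le\gamma\le\Gamma).$$

**Theorem 4** *For $B\ge\exp(C\sqrt\kappa)$, some $B$-bit rule on $[\Gamma/2,\Gamma]$ has error at most $\theta r_\Gamma$.*

**Corollary 5** *We have*

$$e^{c\sqrt\kappa}\le B_\theta([\Gamma/K,\Gamma])\le e^{C\sqrt\kappa},\qquad e^{c\kappa^{1/5}}\le B_\theta((0,\Gamma])\le e^{C\sqrt\kappa}.$$

**Proof** The upper bounds follow from Theorem 4. For the lower bounds, compare the dataset of Theorem 2 or 3 with the one obtained by negating its last feature. Negation changes the sign of the last weight and preserves the other weights, the intercept and all dual variables. If $B$ is below the stated threshold, the path with its last weight set to zero is an admissible input for both datasets. Their SVM weight vectors are more than $2\theta r_\Gamma$ apart, so the output is more than $\theta r_\Gamma$ from one of them. ■

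Since $\theta$ may be arbitrarily close to 1, Theorem 2 shows that $\omega$ is optimal in Proposition 1. The obstruction also applies to the objective, because an error above $\theta r_\Gamma$ implies an SVM objective gap above $\theta^2\omega/(2\Gamma)$.

Theorem 2 restricts exact arithmetic as well. Apply it with $(1+\theta)/2$ in place of $\theta$. Any combination $\sum_j c_j\hat w_{\gamma_j}$ with all $\gamma_j\le\Gamma$ that comes within $\theta r_\Gamma$ of $\bar w$ must have $\sum_j|c_j|\ge2^{\exp(c\kappa^{1/5})}$. This holds even if the nodes and coefficients depend on the data. Richardson extrapolation from $\Gamma,\Gamma/2,\ldots,\Gamma/N$ has $\sum_j|c_j|=2^N-1$, so it needs $N\ge\exp(c\kappa^{1/5})$.

## 4. Building Datasets

Fix $\delta\le1/100$ with $1/\delta$ an integer, to be chosen small in terms of $\theta$. We may assume $\Gamma\ge4/\delta^2$. Put $s=\gamma/\Gamma$ and

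$$\phi_s(t)=s^{-1}\ln(2\cosh st),\qquad\phi_\infty(t)=|t|.$$

For a positive measure $m$ on pairs $(t,a)\in\mathbb R\times\mathbb R^d$, define

$$J_s(v,u)=\tfrac12\|u\|^2+\int\phi_s(tv-a^Tu)\,dm,$$

$$H_s(v,u)=J_s(v,u)+\delta\Gamma\big(v^2/8+g_{s\Gamma}(1-v/4)\big).$$

The next lemma lets us design $J_s$ instead of the examples.

**Lemma 6** *Suppose that $m$ has mass at most $1-\delta$, that $\int|t|\,dm\le1$, and that $|t|+\|a\|\le c\sqrt\kappa$ on its support. Then there is a distribution of labeled examples in $\mathbb R^{d+2}$, of norm at most $R$, with the following properties.*

1. *For each $s\in(0,\infty]$, the last $d$ weights of its solution are $u/\sqrt{2\lambda\Gamma}$, where $(v,u)$ minimizes $H_s$.*
2. *This minimizer has $|v|\le1+\delta$. For $s=\infty$ it has $|v-1|\le\delta$.*
3. *Finite datasets reproduce its weight vectors to any desired accuracy, uniformly in $s\in(0,\infty]$.*

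**Proof** Add an atom at $(0,0)$ so that $m$ has mass exactly $1-\delta$. This changes $J_s$ by a constant. Let $\beta_0^2=4\lambda/(1-\delta)$ and $\beta_1^2=8\lambda/\delta$. Give mass $\delta$ to the vector $(0,\beta_1/4,0)$, and mass $dm/2$ to each of the two vectors

$$\big(\beta_0,\ \pm2\beta_1t/\Gamma,\ \mp\sqrt{8\lambda/\Gamma}\,a\big).$$

Their norms are at most $R$ by our assumptions. Split the mass of each vector $x$ equally between the examples $(x,+1)$ and $(-x,-1)$. The objective is then even and convex in $b$, so we may set $b=0$.

Write $w=(w_0,\ v/\beta_1,\ u/\sqrt{2\lambda\Gamma})$. The function $g_\gamma(t)-t/2$ is even and convex. Hence, as a function of $w_0$, the objective is $\lambda w_0^2-(1-\delta)\beta_0w_0/2$ plus an even convex function of $1-\beta_0w_0$. Both parts are minimized at $w_0=1/\beta_0$. At this value the identity

$$\tfrac\Gamma2\big(g_{s\Gamma}(2t/\Gamma)+g_{s\Gamma}(-2t/\Gamma)\big)=\phi_s(t)$$

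gives $\Gamma O_\gamma=H_s$. This proves the first claim.

Stationarity in $v$ reads

$$v=\sigma\big(s\Gamma(1-v/4)\big)-\frac4{\delta\Gamma}\int t\tanh\big(s(tv-a^Tu)\big)\,dm,\tag{1}$$

with subgradients when $s=\infty$. The last term has modulus at most $\delta$, so $|v|\le1+\delta$. For $s=\infty$ the first term therefore equals 1, which proves the second claim.

For the third, approximate the distribution of the vectors $x$ in Wasserstein-1 distance by a uniform distribution on a finite multiset, and label the vectors as before. The objective changes arbitrarily little on the ball $\|w\|\le R/(2\lambda)$, uniformly in $\gamma$. This ball contains all minimizers, so strong convexity finishes the proof. ■

Both constructions use the maximizer $t_0\approx0.639$ of $t(1-\tanh t)$, whose maximum value is $\omega$. Put

$$F=\tanh t_0\approx0.564,\qquad\rho^2=(1-F)/t_0\approx0.681,\qquad\mu=1-4\delta.$$

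Then $\rho t_0=\sqrt\omega$, which is the length $r_\Gamma$ in the units of $u$. We will also use

$$F\tanh(1/\delta)\ge(1-\delta)F>\mu(1+\delta)F\ge\mu\tanh\big((1+\delta)t_0\big).\tag{2}$$

## 5. Hiding a Feature on the Whole Path

We prove Theorem 2. Let $D\ge2$ be an integer, $A=D/\delta$ and $M=8FA^2/\delta$. Use variables $p_1,\ldots,p_D$ with $u_k=\rho_kp_k$, where $\rho_k=A^{-1/2}$ for $k<D$ and $\rho_D=\rho$. Take

$$\begin{aligned}J_s={}&\tfrac12\|u\|^2+\mu\,\phi_s(t_0v-p_1)+\tfrac FM\,\phi_s(Mp_1)\\&+\sum_{k<D}\Big[A^{-1}\phi_s\big(A(p_k-p_{k+1})\big)+A^{-3}\phi_s\big(A^2(p_k+p_{k+1})\big)\Big].\end{aligned}$$

Each bracket links two neighbors. For small arguments its quadratic cross terms cancel, so it passes on only the cube of a small signal. For $s=\infty$ it equals $|p_k-p_{k+1}|+A^{-1}|p_k+p_{k+1}|$, which forces the neighbors to be equal.

The total mass is at most $1-\delta$, we have $\int|t|\,dm=\mu t_0$, and all coefficient vectors have norm at most $CD^{5/2}$. Thus Lemma 6 applies with $D=\lfloor c\kappa^{1/5}\rfloor$. All masses are multiples of $1/(8A^3)$. The resulting distribution is therefore already a dataset, with $32A^3$ examples and $D+2$ features.

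### 5.1. The MLR Solutions

Fix $0<s\le1$ and $|v|\le1+\delta$, and set $\xi_k=sA^2p_k$. Then

$$\frac{\partial J_s}{\partial p_k}=\rho_k^2p_k+\frac1A\sum_{|j-k|=1}T(\xi_k,\xi_j)+\mathbf 1_{k=1}\Big[F\tanh\frac{8F\xi_1}\delta-\mu\tanh\big(s(t_0v-p_1)\big)\Big],$$

where $T(\xi,\xi')=A\tanh((\xi-\xi')/A)+\tanh(\xi+\xi')$. From $|\tanh t-t|\le|t|^3/3$ we get

$$|T(\xi,\xi')-2\xi|\le\tfrac23(|\xi|+|\xi'|)^3.\tag{3}$$

Consider the box $|\xi_k|\le d_k:=2^{-2^k}$. We claim that on each face $|\xi_k|=d_k$, the derivative $\partial J_s/\partial p_k$ has the strict sign of $\xi_k$.

For $k\ge2$, the right side of (3) is at most $\frac23(2d_{k-1})^3\le\frac43d_k$. So each term $T(\xi_k,\xi_j)$ has the sign of $\xi_k$. For $k=1$, the term $T(\xi_1,\xi_2)$ has the sign of $\xi_1$ because $|\xi_2|<|\xi_1|$. The square bracket also has that sign, by (2) and $8Fd_1>1$.

The minimizer over the box is therefore interior, so it is the global minimizer. Its last stationarity equation gives $\rho|u_D|=|T(\xi_D,\xi_{D-1})|/A\le4d_{D-1}/A$. Since $A\ge200$,

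$$|\hat w_\gamma^{\rm last}|\le2^{-2^{D-1}}r_\Gamma\qquad(0<\gamma\le\Gamma).$$

### 5.2. The SVM Solution

Let $s=\infty$ and $|v-1|\le\delta$. We check that the minimizer has all $p_k$ equal to

$$Y=\frac{\mu-F-2(D-1)/A}{\rho^2+(D-1)/A}=t_0-O(\delta),$$

where the implied constant is absolute. Since $0<Y\le t_0-4\delta<t_0v$, all terms other than $|p_k-p_{k+1}|$ are differentiable at this point. Let $e_k$ be the $k$th partial derivative of their sum.

We have $e_k>0$ for $k\ge2$ and $e_1>-1$. The choice of $Y$ gives $\sum_ke_k=0$. Assigning the subgradient $\sum_{j>k}e_j\in[0,1]$ to $|p_k-p_{k+1}|$ now satisfies every stationarity equation. Hence $u_D=\rho Y=\sqrt\omega-O(\delta)$, which exceeds $\theta\sqrt\omega$ for small $\delta$. ■

## 6. Hiding a Feature on a Window

We prove Theorem 3. We first make the force on the last weight exponentially small. We then add exponentially many groups of light examples, each of which halves the uncancelled part of this force.

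### 6.1. The Starting Problem

Let $s_0=1/(2K)$ and $M=4/(s_0\delta^2)$. Let $L$ be a large parameter; all constants below are independent of $L$ and $\Gamma$. Write $u=(\sqrt\delta\,p,\ q,\ \rho o)$ and start from

$$J_s=\tfrac12\|u\|^2+\mu\phi_s(t_0v-p)+\tfrac FM\phi_s(Mp)+\delta\phi_s(v-q)+\tfrac1L\sum_\pm\phi_s\big(L(p-o\pm\delta v)\big).\tag{4}$$

For now hold $o=0$, and let $X=(v,p,q)$. The force on $o$ is

$$G_0(s,X)=-\partial_oJ_s=\tanh\big(sL(\delta v+p)\big)-\tanh\big(sL(\delta v-p)\big).$$

Write the stationarity equations of $H_s$ in $X$ as $\Phi(s,X)=0$, with the first equation normalized as in (1). Compare $\Phi$ with

$$\Phi^*=\Big(v-1,\ \ \delta p+F\tanh(sMp)-\mu\tanh\big(s(t_0v-p)\big),\ \ q-\delta\tanh\big(s(v-q)\big)\Big).$$

On $I_0=[s_0,1+\delta]$, the map $\Phi^*$ has a unique real zero $(1,p^*(s),q^*(s))$. Its Jacobian is triangular with positive diagonal. Inequality (2) gives $0<p^*<\delta/4$, and implicit differentiation gives $dq^*/ds>0$.

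On a fixed complex neighborhood of the graph of this zero, the real parts of $s(\delta v\pm p)$ and $s(1-v/4)$ are at least $c$. So, for a constant $c_0>0$, on that neighborhood

$$|G_0|\le\varepsilon:=e^{-c_0L},\qquad\Phi-\Phi^*=O(\varepsilon+1/\Gamma).$$

For large $L$ and $\Gamma$, the implicit function theorem gives a holomorphic zero $X^0=(v^0,p^0,q^0)$ of $\Phi$ on a fixed complex neighborhood $U$ of $I_0$. It is within $O(\varepsilon+1/\Gamma)$ of the zero of $\Phi^*$, and the inverse Jacobian along it is bounded by $C$. By Cauchy's estimate,

$$\psi:=sv^0\quad\text{and}\quad\vartheta:=q^0/v^0\quad\text{satisfy}\quad\psi\ge c,\ \ \vartheta'\ge c\ \text{ on }I_0.\tag{5}$$

We will perturb $\Phi$ using the following fact.

**(P)** Let $s\in U$ and $h\le c$, and let $P$ be holomorphic with $\|P\|\le ch$ on $\|X-X^0(s)\|\le2h$. Then $\Phi+P$ has exactly one zero in the concentric ball of radius $h$. The zeros for two such perturbations $P,P'$ differ by at most $C\sup\|P-P'\|$.

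Indeed, Cauchy's estimate shows that $X\mapsto X-(\partial_X\Phi(s,X^0))^{-1}(\Phi+P)$ is a $\frac12$-contraction of that ball. Its fixed point is holomorphic in $s$ when $P$ is, and it is real when the data are real.

### 6.2. One Correction

Given a signed measure $\nu$ on pairs $(a_1,a_2)$, the *correction* $\nu$ adds to $J_s$ the term

$$\int\phi_s\big(a_1v+a_2q+\operatorname{sgn}(\nu)\,o\big)\,d|\nu|.$$

At $o=0$, this lowers the force on $o$ by $\int\tanh(s(a_1v+a_2q))\,d\nu$.

We use the variable $z=Ls$ and the rectangles

$$\Omega(\eta)=\Big\{\tfrac32s_0L-\eta\le\operatorname{Re}z\le(1+\tfrac\delta2)L+\eta,\ \ |\operatorname{Im}z|\le\eta\Big\},\qquad0<\eta\le2.$$

With $z_1=\frac74s_0L$ and $z_2=(1+\frac\delta4)L$, define the cutoff

$$\chi(z)=\big(1-\exp(-e^{(z-z_1)/2})\big)\big(1-\exp(-e^{(z_2-z)/2})\big).$$

For $\operatorname{Re}\zeta\ge0$ we have $|1-e^{-\zeta}|\le\min\{2,|\zeta|\}$. Hence $|\chi|\le4$ on $\Omega(\eta)$, and $|\chi|\le e^{-cL}$ on its vertical sides. On the real interval $[L/K,L]$,

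$$|1-\chi|\le2\exp(-e^{cL}).\tag{6}$$

**Lemma 7** *There is a constant $c_1>0$ with the following property for all large $L$. Let $1\le\eta\le2$ and $2\le N\le e^{c_1L}$. Let $f$ be continuous on $\Omega(\eta)$, holomorphic inside, real on the real axis, and bounded by 1. Then there is a signed measure $\nu$ of total variation at most $CL$, supported on $|a_1|+|a_2|\le CL$, such that on $\Omega(\eta-1/N)$*

$$\Big|\chi f-\int\tanh\big(s(a_1v^0+a_2q^0)\big)\,d\nu\Big|\le\frac14.$$

*On this rectangle, the arguments of $\tanh$ stay at distance at least $c/N$ from its poles.*

The proof is in the Appendix. The loss of domain may be exponentially small, which allows exponentially many applications.

### 6.3. Repeating the Correction

Let $c_2=\min\{c_1,c_0/4\}$ and $N=\lfloor e^{c_2L}\rfloor$, so that $L^4N^3\varepsilon\to0$ as $L\to\infty$. Put $\Omega_k=\Omega(2-k/N)$.

We choose corrections $\nu_0,\ldots,\nu_{N-1}$ in turn. After the first $k$ of them, let $G_k(X)$ be the force on $o$, and let $X^k$ be the solution of the stationarity equations in $X$ supplied by (P). Both are taken at $o=0$ and depend on $z\in\Omega_k$. Define

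$$f_0=G_0(X^0),\qquad f_{k+1}=G_{k+1}(X^{k+1})-G_k(X^k)+\chi f_k.\tag{7}$$

We prove by induction that these functions are well defined, holomorphic and real on the real axis, with $|f_k|\le2^{-k}\varepsilon$ on $\Omega_k$. This holds for $k=0$.

Given $f_k$, Lemma 7 provides $\nu_k$ of total variation at most $CL2^{-k}\varepsilon$. The function $Q_k(X)=\int\tanh(s(a_1v+a_2q))\,d\nu_k$ then satisfies

$$|\chi f_k-Q_k(X^0)|\le\tfrac14\,2^{-k}\varepsilon\quad\text{on }\Omega_{k+1}.$$

Let $z\in\Omega_{k+1}$ and $h=c/(LN)$ with $c$ small. On the ball $\|X-X^0\|\le2h$, the arguments in corrections $0,\ldots,k$ remain at distance at least $c/N$ from the poles. Each $\tanh$ is therefore at most $CN$ in modulus. Thus correction $j$ changes the stationarity equations by at most $CL^2N2^{-j}\varepsilon$. The sum of these changes is $o(h)$, so (P) applies and gives

$$\|X^{k+1}-X^k\|\le CL^2N2^{-k}\varepsilon,\qquad\|X^{k+1}-X^0\|\le CL^2N\varepsilon.$$

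On the same ball, $|G_k|\le CLN\varepsilon$ and $|Q_k|\le CLN2^{-k}\varepsilon$. Their Lipschitz constants on the ball of radius $h$ are therefore at most $CL^2N^2\varepsilon$ and $CL^2N^22^{-k}\varepsilon$. Since $G_{k+1}=G_k-Q_k$,

$$f_{k+1}=\big[G_k(X^{k+1})-G_k(X^k)\big]-\big[Q_k(X^{k+1})-Q_k(X^0)\big]+\big[\chi f_k-Q_k(X^0)\big].$$

It follows that $|f_{k+1}|\le(\frac14+CL^4N^3\varepsilon)2^{-k}\varepsilon\le2^{-k-1}\varepsilon$, which completes the induction.

Summing (7) gives $G_N(X^N)=f_N+(1-\chi)\sum_{k<N}f_k$. By (6),

$$|G_N(X^N)|\le\varepsilon\big(2^{-N}+4\exp(-e^{cL})\big)\qquad(1/K\le s\le1).\tag{8}$$

### 6.4. The MLR and SVM Solutions

The corrections have total mass $O(L\varepsilon)$ and coefficients $O(L)$. The final measure therefore has mass at most $1-\delta$, and $\int|t|\,dm\le t_0+3\delta+O(L^2\varepsilon)\le1$. So Lemma 6 applies with $L=c\sqrt\kappa$.

For $1/K\le s\le1$, the gradient of $H_s$ at $(X^N,o=0)$ vanishes except in the coordinate $u_3$, where its modulus is $|G_N(X^N)|/\rho$. As $H_s$ is 1-strongly convex, its minimizer has $|u_3|\le|G_N(X^N)|/\rho$. By (8), $|u_3|\le\frac12\sqrt\omega\,2^{-\exp(c\sqrt\kappa)}$.

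For $s=\infty$ and $|v-1|\le\delta$, the part of (4) that involves $p$ and $o$ is

$$\tfrac\delta2p^2+\tfrac{\rho^2}2o^2+\mu|t_0v-p|+F|p|+2\max\{|p-o|,\delta v\}.$$

It is minimized at

$$o=\frac{\mu-F-\delta^2v}{\rho^2+\delta}=t_0-O(\delta),\qquad p=o+\delta v.$$

To check this, note that $0<p<t_0v$ and give the last term the subgradient $\rho^2o\in[0,2]$ with respect to $p-o$. The corrections add a convex $O(L^2\varepsilon)$-Lipschitz function, which moves the minimizer by $O(L^2\varepsilon)$. Thus $u_3>\theta\sqrt\omega$ for small $\delta$ and large $L$. Part 3 of Lemma 6 now gives a finite dataset. ■

## 7. A Matching Upper Bound

We prove Theorem 4 by analytic continuation. The intercept is not regularized, so the radius of analyticity that we obtain depends on $V_\gamma$. When $V_\gamma$ is small, however, Proposition 1 shows that the path is already close to its limit.

**Lemma 8** *Suppose that $V_{\gamma_0}\ge V_*>0$, and let $\Lambda=V_*^{-1/2}+2R\sqrt{\gamma_0/\lambda}$. Then $\hat w_\gamma$ and $V_\gamma$ extend holomorphically to $|\gamma/\gamma_0-1|\le c/\Lambda$. On this disk, $\|\hat w_\gamma-\hat w_{\gamma_0}\|\le Cr_{\gamma_0}$ and $|V_\gamma|\le C$. The constants are absolute.*

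The proof is in the Appendix.

**Proof of Theorem 4** The rule returns the SVM weight vector of any dataset consistent with its input. Take two consistent datasets and mark the second by primes. We must show that $\|\bar w-\bar w'\|\le\theta r_\Gamma$.

Let $\Gamma_1=16\Gamma/\theta^2$. By Proposition 1 there is a constant $V_*>0$ such that $\|\hat w_\gamma-\bar w\|\le\theta r_\Gamma/4$ whenever $\gamma\ge\Gamma/2$ and $V_\gamma\le2V_*$. The same bound always holds at $\gamma=\Gamma_1$. Let $\gamma_1$ be the first point of $[\Gamma/2,\Gamma_1]$ where $\min\{V_\gamma,V'_\gamma\}\le V_*$, or $\Gamma_1$ if there is none. Define

$$f(\gamma)=\big((\hat w_\gamma-\hat w'_\gamma)/r_\Gamma,\ V_\gamma-V'_\gamma\big).$$

It suffices to prove $\|f(\gamma_1)\|\le\min\{V_*,\theta/2\}$. In that case, at $\gamma_1$ both paths are within $\theta r_\Gamma/4$ of their limits and within $\theta r_\Gamma/2$ of each other.

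On $[\Gamma/2,\Gamma]$ we have $\|f\|\le4\cdot2^{-B}$, which settles the case $\gamma_1\le\Gamma$. Otherwise, Proposition 1 and the bound on $f(\Gamma)$ give $\|f\|\le C$ on $[\Gamma/2,\gamma_1]$. By Lemma 8, $f$ is holomorphic and bounded by $C$ on every disk of radius $h=c\Gamma/\sqrt\kappa$ centered in this interval.

We use the two-constants theorem (Ransford, 1995) in the following form. There is an absolute $\beta\in(0,1)$ such that a holomorphic vector function bounded by 1 on the unit disk, and by $\eta\le1$ on $(-1,0]$, is bounded by $\eta^\beta$ on $[0,\frac12]$.

Apply this successively at the centers $\Gamma,\Gamma+h/2,\ldots$ until $\gamma_1$ is reached. This takes at most $C\sqrt\kappa$ steps, so

$$\|f(\gamma_1)\|\le C\,2^{-B\beta^{C\sqrt\kappa}}.$$

The right side is small enough when $B\ge\exp(C\sqrt\kappa)$, with a larger constant $C$. ■

## 8. Concluding Remarks

For large $\Gamma$ and $R^2/\lambda$, the squared error bound $\ln2/(\lambda\Gamma)$ for MLR can be lowered to $\omega/(2\lambda\Gamma)$. Any further constant-factor gain by extrapolation costs exponentially many bits in the worst case. On a window of fixed ratio, a gain of one percent and a gain of a hundredfold both require $\exp(\Theta(\sqrt\kappa))$ bits.

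These bounds concern rules that see only MLR solutions. They do not restrict algorithms that return to the examples, and they do not say that extrapolation fails on typical data. The rule in Theorem 4 is not claimed to be efficient, and we do not bound the number of examples in Theorem 3. For the whole path $(0,\Gamma]$, the exponent of $\kappa$ lies between $1/5$ and $1/2$, and we leave its value open.

## Appendix

**Proof of Proposition 1:** Let $t_i=1-y_i(\hat b_\gamma+\hat w_\gamma^Tx_i)$ and

$$Q(b,w)=\frac1n\sum_i\alpha_i(\gamma)\big(1-y_i(b+w^Tx_i)\big)+\lambda\|w\|^2.$$

Then $Q\le O_\infty$, and the gradient of $Q$ vanishes at $(\hat b_\gamma,\hat w_\gamma)$. With $E=\lambda\|\hat w_\gamma-\bar w\|^2$, quadratic growth of $O_\infty$ and of $Q$ gives

$$O_\infty(\hat b_\gamma,\hat w_\gamma)\ge\min O_\infty+E\ge Q(\hat b_\gamma,\hat w_\gamma)+2E.$$

Hence $2E\le\frac1n\sum_i|t_i|\sigma(-\gamma|t_i|)$. For $t\ge0$ we have $t\sigma(-t)\le\omega$. We also have $t\sigma(-t)\le\sqrt{\sigma'(t)}$, because $t^2e^{-t}\le1$. Jensen's inequality completes the proof. ■

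**Proof of Lemma 7:** For real $\tau\in\Omega(\eta)$, choose real $a_1,a_2$ so that

$$\ell_\tau(z)=\psi(z/L)\big(a_1+a_2\vartheta(z/L)\big)$$

satisfies $\ell_\tau(\tau\pm i\eta)=\pm i\pi/2$. The condition is $a_1+a_2\vartheta=i\pi/(2\psi)$ at the point $(\tau+i\eta)/L$. By (5), its imaginary part determines $a_2\in[cL,CL]$. Its real part then determines $a_1=O(L)$, with $a_1+a_2\vartheta(\tau/L)=O(1)$. Consequently, on $\Omega(\eta)$,

$$|\ell_\tau'|\le C,\qquad|\ell_\tau''|\le C/L,\qquad\operatorname{sgn}(\operatorname{Re}z-\tau)\operatorname{Re}\ell_\tau(z)\ge c|z-\tau|-C.$$

The last inequality follows from (5) for real $z$, and then from $|\ell_\tau'|\le C$ for complex $z$.

The linear function $\ell_\tau^*(z)=\pi(z-\tau)/(2\eta)$ agrees with $\ell_\tau$ at $\tau\pm i\eta$. The interpolation remainder formula on the convex set $\Omega(\eta)$ gives

$$|\ell_\tau(z)-\ell_\tau^*(z)|\le\frac CL\,|z-\tau-i\eta|\,|z-\tau+i\eta|.$$

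Fix $z\in\Omega(\eta-1/N)$ and let $d=\min_\pm|z-\tau\pm i\eta|$, so that $d\ge\max\{1/N,|\operatorname{Re}z-\tau|\}$. Let $C_1$ be a large constant.

- If $|z-\tau|\ge C_1$, the real parts of $\ell_\tau$ and $\ell_\tau^*$ have the same sign and modulus at least $c|z-\tau|\ge1$. Hence $|\tanh\ell_\tau-\tanh\ell_\tau^*|\le CL^{-1}e^{-c|z-\tau|}$.
- If $|z-\tau|\le C_1$, then $\ell_\tau^*$ is at distance $\pi d/(2\eta)$ from the poles, while $|\ell_\tau-\ell_\tau^*|\le Cd/L$. The segment between the two values stays at distance at least $cd$ from the poles. Hence $|\tanh\ell_\tau-\tanh\ell_\tau^*|\le C/(Ld)$.

This proves the claim about the poles, and also

$$\int|\tanh\ell_\tau(z)-\tanh\ell_\tau^*(z)|\,d\tau\le C(1+\ln N)/L.\tag{9}$$

Now integrate $(\chi f)(\zeta)\coth(\pi(z-\zeta)/(2\eta))$ around $\partial\Omega(\eta)$. The only pole inside is $\zeta=z$. At $\zeta=\tau\pm i\eta$, the factor $\coth$ equals $\tanh\ell_\tau^*(z)$. On the vertical sides it is $O(N)$, while $|\chi|\le e^{-cL}$. The residue theorem therefore yields

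$$(\chi f)(z)=\frac1{2\eta}\int\tanh\ell_\tau^*(z)\ \operatorname{Im}\big[(\chi f)(\tau+i\eta)\big]\,d\tau+O(Ne^{-cL}).$$

Let $\nu$ be the image of the measure $(2\eta)^{-1}\operatorname{Im}[(\chi f)(\tau+i\eta)]\,d\tau$ under $\tau\mapsto(a_1,a_2)$. The density is bounded by 2, so $\nu$ has total variation $O(L)$. By (9), the error in the lemma is at most $C(1+\ln N)/L+CNe^{-cL}$. This is below $1/4$ for small $c_1$ and large $L$. ■

**Proof of Lemma 8:** Let $\ell_i=\gamma_0(1-y_i(\hat b_{\gamma_0}+\hat w_{\gamma_0}^Tx_i))$ and $\gamma=\gamma_0(1+\zeta)$. For a complex displacement $\Delta=(\Delta b,\Delta w)$, put $d_i(\Delta)=\gamma_0y_i(\Delta b+x_i^T\Delta w)$ and

$$\|\Delta\|_*^2=\frac1n\sum_i\sigma'(\ell_i)|d_i|^2+2\lambda\gamma_0\|\Delta w\|^2.$$

Some index $j$ has $|d_j|\le V_*^{-1/2}\|\Delta\|_*$, and every $i$ has $|d_i|\le|d_j|+2\gamma_0R\|\Delta w\|$. Thus $\max_i|d_i|\le\Lambda\|\Delta\|_*$.

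Define the remainders

$$N_i=\sigma\big((1+\zeta)(\ell_i-d_i)\big)-\sigma(\ell_i)+\sigma'(\ell_i)d_i.$$

The stationarity equations at $\gamma$ are equivalent to $\Delta=\mathcal T(\Delta)$, where $\mathcal T$ is defined by

$$\langle\mathcal T(\Delta),\Delta'\rangle_*=\frac1n\sum_iN_i\,\overline{d_i(\Delta')}\quad\text{for all }\Delta'.$$

Suppose that $|d_i|\le1$ and $|\zeta|\le0.1$. All arguments of $\sigma$ in $N_i$ lie in the disk of radius $0.1|\ell_i|+1.1$ about $\ell_i$. This disk stays a fixed distance from the poles: its imaginary parts are at most $2.1$ in modulus if $|\ell_i|\le10$, and its real parts exceed 7 in modulus otherwise. Taylor's formula gives

$$|N_i|\le C\sigma'(\ell_i)|d_i|^2+C|\zeta|(1+|\ell_i|)e^{-0.9|\ell_i|}.$$

By the Cauchy–Schwarz inequality and $\sigma'(\ell)\ge e^{-|\ell|}/4$,

$$\|\mathcal T(\Delta)\|_*\le\Big(\frac1n\sum_i\frac{|N_i|^2}{\sigma'(\ell_i)}\Big)^{1/2}\le C\big(\Lambda\|\Delta\|_*^2+|\zeta|\big).$$

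Choose $h=c/\Lambda$ and then $|\zeta|\le ch$, with small constants. The holomorphic map $\mathcal T$ sends the ball of radius $2h$ into the ball of radius $h/2$. By Cauchy's estimate it is a contraction of the ball of radius $h$. Its fixed point is holomorphic in $\zeta$, and for real $\zeta$ it gives the MLR solution. Finally, $\|\Delta w\|\le h/\sqrt{2\lambda\gamma_0}$, and $V_\gamma=\frac1n\sum_i\sigma'((1+\zeta)(\ell_i-d_i))$ is bounded because its arguments stay away from the poles. ■
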